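# A Short Proof of Solvability for Pseudomonotone Generalized Strong Vector Variational-Like Inequalities in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Lin, and Yao proved that a generalized strong vector variational-like inequality is solvable on a nonempty bounded closed convex subset of a reflexive Banach space. They assume that the multifunction is compact-valued, $H$-uniformly continuous, and pseudomonotone, and that the remaining data satisfy certain convexity and continuity conditions. We give a short self-contained proof of this theorem and of its coercive version on unbounded sets, under the same hypotheses. The existence step is an averaging recursion, which needs no fixed point theorem, separating hyperplane, or auxiliary minimization problem. We also show by an example that their two theorems without monotonicity are false as stated for multivalued maps.

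## 1. Introduction and preliminaries

Vector variational inequalities go back to Giannessi [2]. Chen and Hou [3] asked for existence theorems for their strong form. Fang and Huang [4] gave such theorems for single-valued maps, and Ceng, Lin, and Yao [1] treated the following multivalued problem.

Let $X,Y$ be real Banach spaces and let $K\subseteq X$ be nonempty, closed, and convex. Let $C\subseteq Y$ be a closed convex cone with $C\cap(-C)=\{0\}$. Put $C_0=C\setminus\{0\}$, and write $a\le_C b$ if $b-a\in C$. Since $C$ is pointed, $C_0+C\subseteq C_0$, so $C_0$ is convex. A map $h:K\to Y$ is *convex* if
$$h(\lambda x+(1-\lambda)y)\le_C\lambda h(x)+(1-\lambda)h(y),\qquad\forall x,y\in K,\ \lambda\in[0,1].$$

Let $L(X,Y)$ be the space of continuous linear maps from $X$ to $Y$, and let $T:K\to2^{L(X,Y)}$ have nonempty values. Given $A:L(X,Y)\to L(X,Y)$, $h:K\to Y$, and $\eta:K\times K\to X$, we abbreviate
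$$\Phi(s,x,y)=\langle As,\eta(y,x)\rangle+h(y)-h(x).\tag{1.1}$$

**Definition 1.1** [1]. The *generalized strong vector variational-like inequality* (GSVVLI) asks for $x^*\in K$ and $s^*\in Tx^*$ such that
$$\Phi(s^*,x^*,y)\notin-C_0,\qquad\forall y\in K.\tag{1.2}$$

**Definition 1.2** [1]. Let $T$ be compact-valued.

(i) $T$ is *$\eta$-pseudomonotone with respect to $A$ and $h$* if, for all $x,y\in K$,
$$\Phi(s,x,y)\notin-C_0\ \text{ for some }s\in Tx\quad\Longrightarrow\quad\Phi(t,x,y)\in C\ \text{ for all }t\in Ty.\tag{1.3}$$

(ii) $T$ is *$H$-uniformly continuous* if it is uniformly continuous from the norm of $X$ to the Hausdorff metric
$$H(U,V)=\max\Big\{\sup_{u\in U}\operatorname{dist}(u,V),\ \sup_{v\in V}\operatorname{dist}(v,U)\Big\}.$$

The main theorem of [1] has the following hypotheses.

- **(H1)** $X$ is reflexive and $A$ is continuous.
- **(H2)** $h$ is convex and weak-to-norm continuous.
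- **(H3)** $\eta(x,z)=\eta(x,y)+\eta(y,z)$ for all $x,y,z\in K$, and each $\eta(\cdot,y)$ is affine and weak-to-norm continuous.
- **(H4)** $T$ is compact-valued, $H$-uniformly continuous, and $\eta$-pseudomonotone with respect to $A$ and $h$.

**Theorem 1.3** [1, Theorem 3.3]. *If* (H1)–(H4) *hold, $K$ is bounded, and $\operatorname{int}C\ne\emptyset$, then the GSVVLI has a solution.*

The proof in [1] uses Fan's lemma [5], which is equivalent to Brouwer's theorem. It also uses a Minty-type lemma, proved by two applications of Nadler's theorem [6] and the extraction of a convergent subnet.

The sets to which Fan's lemma is applied there are convex, and for convex sets two elementary proofs of that lemma are known. The first goes through the intersection theorem of Klee [7] and Berge [8]. It separates two convex sets by a hyperplane and runs a further induction on the hyperplane sections; see Ben-El-Mechaiekh [13]. The second is found in Valentine [9, p. 76] and Granas and Lassonde [10, 11], and is reproduced in [12, Theorem 1]. It minimizes the maximum of the distances to the sets. It then uses the continuity and convexity of these distances to perturb the minimizer and reach a contradiction. Combined with Minty's argument [15], this second proof is the simplest route to Theorem 1.3 that we know from earlier work.

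Here we keep its induction on the number of sets, but replace the whole minimization and perturbation argument by an explicit sequence of averages. The sequence is analyzed using only the identity $(k-1)G+G=kG$ for a convex set $G$. Thus the statement of Lemma 3.1 below is known, and our contribution is the proof of its inductive step, which we have not found in the literature. The recursion resembles fictitious play [14], although no result on games is used. We also reduce the Minty-type lemma to a single distance estimate.

Section 2 explains why the theorems of [1] without monotonicity cannot be proved as stated. Section 3, which is independent of Section 2, proves Theorem 1.3 and its coercive version. Besides the compactness of polytopes, the only outside fact needed is that bounded closed convex subsets of a reflexive space are weakly compact.

## 2. Solvability of the GSVVLI without monotonicity

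Theorem 2.2 of [1] takes $K$ bounded, $X$ reflexive, $\operatorname{int}C\neq\emptyset$, $h$ convex, and $\eta$ additive and affine as in (H3). It asserts that the GSVVLI is solvable whenever all the sets
$$N_y=\{x\in K:\Phi(s,x,y)\in-C_0\text{ for all }s\in Tx\},\qquad y\in K,$$
are weakly open in $K$. Theorem 2.3 of [1] is a coercive version. Both statements fail.

**Example 2.1.** Take $X=Y=\mathbb R$, $C=[0,\infty)$, $K=[-1,1]$, $A=I$, $h=0$, and $\eta(y,x)=y-x$. Let $Tx=\{\operatorname{sgn}x\}$ for $x\ne0$, and let $T0=\{-1,1\}$. Then $\Phi(s,x,y)=s(y-x)$, and
$$N_y=\{x\in K:x>\max(0,y)\}\cup\{x\in K:x<\min(0,y)\}$$
is open in $K$. The coercivity condition of [1, Theorem 2.3] holds with $r=1$, because $ty=1$ when $|y|=1$ and $t\in Ty$. However, for any $x\in K$ and $s\in Tx$, the point $y=-s$ gives $\Phi(s,x,y)=-1-|x|<0$. So there is no solution.

**Remark 2.2.** The error is an exchange of quantifiers at [1, (2.2)]. The proof of [1, Theorem 2.2] does establish the weaker statement in which $s^*$ may depend on $y$, and this is the GSVVLI when $T$ is single-valued. That statement contains Brouwer's theorem: for compact convex $K\subseteq\mathbb R^n$ and continuous $f:K\to K$, take $Tx=\{x-f(x)\}$, with $Y,C,A,h,\eta$ as above, and test with $y=f(x^*)$. We claim no simplification of it.

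## 3. Solvability of the GSVVLI with pseudomonotonicity

Write $\operatorname{co}S$ for the convex hull of $S$. A map $G:K\to2^K$ is a *KKM map* if $\operatorname{co}S\subseteq\bigcup_{y\in S}G(y)$ for every nonempty finite set $S\subseteq K$. In particular, $y\in G(y)$.

**Lemma 3.1.** *Let $X$ be reflexive and $K$ bounded. If $G:K\to2^K$ is a KKM map with convex, weakly closed values, then $\bigcap_{y\in K}G(y)\neq\emptyset$.*

*Proof.* Since $K$ is weakly compact, it suffices to show that $\operatorname{co}S$ meets $\bigcap_{y\in S}G(y)$ for every nonempty finite $S\subseteq K$. We use induction on $|S|$, the case $|S|=1$ being clear. For $|S|\ge2$, the induction hypothesis gives, for each $u\in S$, a point $p_u\in\operatorname{co}S$ that lies in $G(y)$ for all $y\in S\setminus\{u\}$.

Start from any $x_1\in\operatorname{co}S$. Given $x_k\in\operatorname{co}S$, use the KKM property to choose $u\in S$ with $x_k\in G(u)$, and put
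$$x_{k+1}=\frac{kx_k+p_u}{k+1}\in\operatorname{co}S.\tag{3.1}$$
We claim that, for every $k\geq 1$,
$$kx_k\in(k-1)G(y)+K,\qquad\forall y\in S.\tag{3.2}$$
For $k=1$ this says $x_1\in K$. If it holds for $k$, then
$$(k+1)x_{k+1}=kx_k+p_u\in\begin{cases}kG(y)+K&\text{if }y=u,\\[2pt](k-1)G(y)+K+G(y)=kG(y)+K&\text{if }y\ne u,\end{cases}$$
where the last equality is the convexity of $G(y)$. This proves the claim.

By (3.2), $kx_k=(k-1)g+q$ with $g\in G(y)$ and $q\in K$, so $\|x_k-g\|=\|q-g\|/k\le(\operatorname{diam}K)/k$. Hence any norm cluster point of $(x_k)$ in the compact polytope $\operatorname{co}S$ lies in each of the closed sets $G(y)$, $y\in S$. □

From now on assume (H1)–(H4). By (H3), $\eta(x,x)=0$ and $\eta(x,y)=-\eta(y,x)$. Therefore
$$\Phi(s,x,x)=0,\qquad\Phi(s,x,y)=-\Phi(s,y,x).\tag{3.3}$$
Also, $\Phi$ is continuous in its first argument, and is convex and weak-to-norm continuous in its last. In particular, $\Phi(s,x,x+\lambda(y-x))\le_C\lambda\Phi(s,x,y)$ for $0<\lambda\le1$, and so
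$$\Phi(s,x,x+\lambda(y-x))\in C\quad\Longrightarrow\quad\Phi(s,x,y)\in C.\tag{3.4}$$
Define
$$G(y)=\{x\in K:\Phi(t,x,y)\in C\text{ for all }t\in Ty\},\qquad y\in K.\tag{3.5}$$
The next lemma is Minty's segment argument [15].

**Lemma 3.2.** *Assume* (H1)–(H4). *If $x^*\in\bigcap_{y\in K}G(y)$, then*
$$\Phi(s,x^*,y)\in C,\qquad\forall s\in Tx^*,\ y\in K.\tag{3.6}$$

*Proof.* Fix $y\in K$ and $s\in Tx^*$, and let $y_\lambda=x^*+\lambda(y-x^*)$ for $0<\lambda\le1$. The set $E=\{t\in L(X,Y):\Phi(t,x^*,y)\in C\}$ is closed. It contains $Ty_\lambda$, by $x^*\in G(y_\lambda)$ and (3.4). Thus
$$\operatorname{dist}(s,E)\le H(Tx^*,Ty_\lambda)\longrightarrow0\quad\text{as }\lambda\to0^+,$$
and $s\in E$. □

Since $C\cap(-C_0)=\emptyset$, (3.6) implies (1.2). The following result therefore contains Theorem 1.3.

**Theorem 3.3.** *Assume* (H1)–(H4) *and let $K$ be bounded. Then some $x^*\in K$ satisfies* (3.6). *In particular, $x^*$ solves the GSVVLI with every $s^*\in Tx^*$.*

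*Proof.* By Lemmas 3.1 and 3.2, it suffices to check that (3.5) defines a KKM map with convex, weakly closed values.

By (3.3), $G(y)$ is the intersection over $t\in Ty$ of the sets $\{x\in K:\Phi(t,y,x)\le_C0\}$. These sets are convex and weakly closed, because $\Phi(t,y,\cdot)$ is convex and weak-to-norm continuous and $C$ is closed.

Now suppose that a convex combination $x=\sum_i\lambda_iy_i$ of points of $K$ lies in none of the sets $G(y_i)$. Take any $s\in Tx$. By (1.3), $\Phi(s,x,y_i)\in-C_0$ for every $i$. Since $C_0$ is convex,
$$0=\Phi(s,x,x)\le_C\sum_i\lambda_i\Phi(s,x,y_i)\in-C_0.$$
The sum then lies in $C\cap(-C_0)=\emptyset$, a contradiction. □

The unbounded case [1, Theorem 3.4] follows by the truncation used in [1].

**Theorem 3.4.** *Assume* (H1)–(H4) *and $0\in K$. Suppose that, for some $r>0$,*
$$\Phi(t,0,y)\in C_0\qquad\text{whenever }y\in K,\ \|y\|=r,\ t\in Ty.\tag{3.7}$$
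*Then some $x^*\in K$ satisfies* (3.6)*, and hence solves the GSVVLI.*

*Proof.* Apply Theorem 3.3 to $K_r=\{x\in K:\|x\|\le r\}$. This gives $x^*\in K_r$ with $\Phi(s,x^*,y)\in C$ for all $s\in Tx^*$ and $y\in K_r$. Taking $y=0$ and using (3.3), we get $\Phi(s,0,x^*)\in-C$, so $\|x^*\|<r$ by (3.7). For any $y\in K$, the point $x^*+\lambda(y-x^*)$ therefore lies in $K_r$ for small $\lambda>0$, and (3.4) gives $\Phi(s,x^*,y)\in C$. □

**Remark 3.5.** The assumption $\operatorname{int}C\ne\emptyset$ was not used. Weak-to-norm continuity served only to make $G(y)$ weakly closed. Since norm-closed convex sets are weakly closed, norm continuity of $h$ and of each $\eta(\cdot,y)$ is enough in Theorems 3.3 and 3.4. This admits the basic choice $\eta(y,x)=y-x$, which for bounded $K$ satisfies (H3) only when $K$ is norm compact.
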